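# A Short Proof of the Lanier–Large–Quah Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah (2022) estimate a logit model of demand for bundles by comparing each purchase with a few randomly generated alternatives. They prove strong consistency for the identified parameters. They assume i.i.d. purchases by one consumer from a fixed list of goods, a correctly specified model with a full-rank attribute matrix, prices that vary over an open set, a "small and distinguishing" sampling scheme, and moment conditions. We give a shorter proof of this theorem, including the eventual existence of the estimator. Jensen's inequality bounds the log likelihood ratio, over the whole parameter space, in terms of the sample averages of one vector and one matrix. The ordinary strong law of large numbers then suffices, with no limiting objective function and no uniform convergence argument. The proof also shows that the moment conditions can be dropped. Under the remaining assumptions the error from $N$ purchases is almost surely $O(\sqrt{\ln\ln N/N})$.

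**JEL classification:** C13, C25, D12

**Keywords:** discrete choice, sampling of alternatives, negative sampling, strong consistency

## 1 Introduction

A supermarket shopper can fill a basket in far more ways than an econometrician can list. The likelihood of a logit model of basket choice, which sums over all of them, is therefore out of reach. Lanier, Large and Quah (2022), henceforth LLQ, restrict the sum to a short random list containing the basket that was bought. Their main result, Theorem 1, gives conditions under which the resulting estimator is strongly consistent. This paper offers a simpler, self-contained proof of that result.

### 1.1 The problem

In the LLQ model, utility depends on a parameter $\theta$ that includes a matrix of latent product attributes. Only a function $\psi(\theta)$ is identified. The parameter space is not compact, and the sample log likelihood $\mathcal L_N$ is not concave in $\theta$. It is concave in $\psi(\theta)$, but the range of $\psi$ is not convex.

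LLQ extend the log likelihood to a vector space containing this range. They show that its expectation is finite and has a unique maximizer, upgrade pointwise convergence to locally uniform convergence, and use concavity to exclude distant maximizers. The argument occupies ten lemmas (their Lemmas 5–14). It also draws on the Kullback–Leibler inequality and on Theorem 10.8 of Rockafellar (1970).

### 1.2 Our proof technique

We work with the sample objective alone. Let $\theta^*$ be the true parameter and write $h=\psi(\theta)-\psi(\theta^*)$. When the random lists are finite, we show that

$$
\mathcal L_N(\theta)-\mathcal L_N(\theta^*)\;\le\; h'\bar s_N-\frac{h'\bar V_N h}{1+\|h\|}
\qquad\text{for all }\theta\text{ and all }N. \tag{1}
$$

Here $\bar s_N$ is the average score at the truth and $\bar V_N$ is an average of bounded matrices. Neither depends on $\theta$.

Under the assumptions of LLQ, the strong law sends $\bar s_N$ to zero and $\bar V_N$ to a positive definite matrix. The right side of (1) is then negative outside a shrinking ball around $h=0$. So every parameter that fits the sample at least as well as $\theta^*$ has a small $h$.

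Inequality (1) comes from a one-line use of Jensen's inequality. The strong law of large numbers is the only limit theorem in the consistency proof.

### 1.3 Related approaches

The only earlier proof of the theorem known to us is that of LLQ. It adapts Theorem 2.7 of Newey and McFadden (1994) and belongs to the literature on convex objective functions; see Hjort and Pollard (1993) and, for convex constraints, Brunel (2025). These treatments pass through the uniform convergence of convex functions, a step that (1) makes unnecessary. Ma and Collins (2018) prove strong consistency of a related negative sampling estimator, with finitely many alternatives and a compact parameter space.

Comparing the score with the smallest eigenvalue of an information matrix is a classical route to consistency in logit models (Gourieroux and Monfort, 1981; Fahrmeir and Kaufmann, 1985). The closest antecedent of (1) is Bach (2010, Propositions 1 and 2). He derives global Taylor bounds from a bound on third derivatives and uses them to locate the logistic regression estimator when regressors are bounded. Jeong (2020) gives a multinomial version of the derivative bound. Up to its constant, our Lemma 1 is a special case of Bach's inequality. We prove it without derivatives, by the standard change of weights behind the Gibbs variational principle. We apply it with a separate constant for each observation, which allows unbounded prices.

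Several ingredients are retained from LLQ. These are the linearity of utility in $\psi(\theta)$, the use of price variation and distinguishing signals for identification, and the statement of our Lemma 3, which is a form of their Lemma 10. We also use the Bayes calculation of their Proposition 6, which goes back to the uniform conditioning property of McFadden (1978). Each is proved afresh below.

### 1.4 Remainder of the paper

Section 2 recalls the model. Section 3 defines the estimator and states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Random Utility Model

### 2.1 Utility and Demand

Fix the number of goods $L$ and the number of attributes $K\le L$. A bundle is a vector $q\in\mathbb N_0^L$ and a price vector is an element $p\in\mathbb R^L_{++}$. The parameter space $\Theta$ consists of the lists $\theta=[A,b,d_1,d_2,d_3]$ in which $A$ is a $K\times L$ matrix with non-negative first row $A_1=A'e_1$, $b\in\mathbb R^K$, $d_1>0$, and $d_2,d_3\ge0$. Utility is

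$$
U(q,p;\theta)=b'Aq-q'A'Aq-d_1p'q-d_2(p'q)^2-2d_3(A_1'q)(p'q). \tag{2}
$$

The logit probability of choosing $q$ from a set $Q\subseteq\mathbb N_0^L$ that contains it is

$$
f(q\mid Q,p;\theta)=\frac{\exp U(q,p;\theta)}{\sum_{\tilde q\in Q}\exp U(\tilde q,p;\theta)}. \tag{3}
$$

We write $f(q\mid p;\theta)$ when $Q=\mathbb N_0^L$. Completing the square in $Aq$ gives

$$
U(q,p;\theta)\le \tfrac14\|b\|^2-d_1p'q, \tag{4}
$$

so the denominator of (3) is finite, by comparison with a product of geometric series.

### 2.2 The Identified Parameters

Let $\Gamma$ be the vector space of lists $[G,\gamma_0,\gamma_1,\gamma_2,\gamma_3]$, where $G$ is a symmetric $L\times L$ matrix, $\gamma_0,\gamma_3\in\mathbb R^L$, and $\gamma_1,\gamma_2\in\mathbb R$. The inner product of two lists is the sum of the products of corresponding entries. We fix an orthonormal basis and treat elements of $\Gamma$ as column vectors. Throughout, $\|\cdot\|$ is the Euclidean norm. Define two maps into $\Gamma$ by

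$$
\begin{aligned}
\psi(\theta)&=[A'A,\;A'b,\;d_1,\;d_2,\;d_3A_1],\\
w(q,p)&=[-qq',\;q,\;-p'q,\;-(p'q)^2,\;-2(p'q)q].
\end{aligned}
$$

Then (2) reads

$$
U(q,p;\theta)=\psi(\theta)'w(q,p). \tag{5}
$$

Behavior thus depends on $\theta$ only through $\psi(\theta)$, which is the object to be estimated.

## 3 Estimation

The definitions and assumptions in this section are those of LLQ.

### 3.1 Signal Functions

**Definition 1.** A *signal function* $S$ assigns to each bundle $q$ a random set of bundles $S(q)$ such that:

1. $q\in S(q)$;
2. for each non-empty set $Q$, the probability $P(S(q)=Q)$ takes a common value $\kappa(Q)$ for all $q\in Q$;
3. the distribution of each $S(q)$ is concentrated on countably many sets.

Its *support* is $\mathcal Q=\{Q:\kappa(Q)>0\}$.

**Definition 2.** A signal function is *small* if, for some integer $J$, every $Q\in\mathcal Q$ has at most $J$ elements and $S(q)=\{q\}$ almost surely whenever $\|q\|_1>J$.

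**Definition 3.** A function on $\mathbb N_0^L$ is *grounded quadratic* if it is a linear form plus a quadratic form. A signal function is *distinguishing* if the only grounded quadratic function that is constant on each $Q\in\mathcal Q$ is the zero function.

### 3.2 Consistent Estimation

On trip $n$ a consumer faces prices $\rho_n$ and buys the bundle $c_n$. The analyst applies a fixed number $I$ of signal functions to this bundle and obtains the sets $\mathcal S_{n,i}=S_{n,i}(c_n)$. As in LLQ, the randomization is the analyst's own, so the distribution of $\mathcal S_{n,i}$ given $c_n=q$ is that of $S_{n,i}(q)$. The estimator $\hat\theta_N$ is any maximizer over $\Theta$, when one exists, of

$$
\mathcal L_N(\theta)=\frac1{NI}\sum_{n=1}^N\sum_{i=1}^I\ln f(c_n\mid\mathcal S_{n,i},\rho_n;\theta).
$$

**Assumption 1.** The lists $\mathcal O_n=[c_n,\rho_n,\mathcal S_{n,1},\dots,\mathcal S_{n,I}]$ are i.i.d. Given $c_n$, the remaining entries of $\mathcal O_n$ are independent.

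**Assumption 2.** For some non-empty open set $\mathcal P\subseteq\mathbb R^L_{++}$, the price vector $\rho_n$ falls in each non-empty open subset of $\mathcal P$ with positive probability.

**Assumption 3.** Every $S_{n,i}$ is small and distinguishing.

**Assumption 4.** For some $\theta^*=[A^*,b^*,d_1^*,d_2^*,d_3^*]\in\Theta$ with $\operatorname{rank}A^*=K$, we have $P(c_n=q\mid\rho_n)=f(q\mid\rho_n;\theta^*)$ for all $q$.

**Assumption 5.** The variables $c_nc_n'$, $\rho_n\rho_n'$, $\|c_n\|^2\rho_n$ and $\|c_n\|^2\|\rho_n\|^2$ are integrable.

**Theorem 1** (Lanier, Large and Quah). *Under Assumptions 1–5, the following holds with probability one. The function $\mathcal L_N$ attains its maximum on $\Theta$ for all large $N$, and every sequence of maximizers satisfies*

$$
\psi(\hat\theta_N)\to\psi(\theta^*).
$$

Table 1 shows where our proof saves work.

| Task | Proof in LLQ | Proof here |
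|---|---|---|
| Single out $\psi(\theta^*)$ | Lemmas 6–9 and the Kullback–Leibler inequality | One matrix is positive definite (Lemma 2) |
| Pass to the limit | Strong law at each parameter, Lemmas 11–13, Rockafellar's theorem | Strong law for $\bar s_N$ and $\bar V_N$ |
| Confine the maximizers | Lemma 14, two nested balls, concavity | Inequality (1), from Lemma 1 |
| Show that a maximizer exists | Lemma 10, by subsequences and eigenvalue bounds | Lemma 3, by explicit formulas |

Table 1: The steps of the two proofs.

Because (1) is explicit, a few more lines remove an assumption and supply a rate.

**Proposition 1.** *The conclusion of Theorem 1 holds under Assumptions 1–4 alone. Under these assumptions, with probability one,*

$$
\|\psi(\hat\theta_N)-\psi(\theta^*)\|=O\Big(\sqrt{\ln\ln N/N}\Big).
$$

## 4 Concluding remarks

Inequality (1) compares each parameter directly with the truth, so the shape of $\psi(\Theta)$ plays no part in the convergence argument. The rank condition on $A^*$ is used only to show that a maximizer exists.

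Like the theorem of LLQ, our results concern one consumer and fixed $L$ and $K$. We have not treated a growing number of goods or consumers, nor the convergence of the stochastic gradient algorithm that LLQ use in practice.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

Fix a pair $(n,i)$ and write $(c,\rho,\mathcal S)$ for $(c_n,\rho_n,\mathcal S_{n,i})$. By Assumption 3, $\mathcal S$ is finite outside a null event, which we discard. For $q\in\mathcal S$ let

$$
\pi(q)=f(q\mid\mathcal S,\rho;\theta^*),\qquad
z(q)=w(q,\rho)-\sum_{\tilde q\in\mathcal S}\pi(\tilde q)\,w(\tilde q,\rho),
$$

and put

$$
s=z(c),\qquad r=2+\max_{q\in\mathcal S}\|z(q)\|^2,\qquad
V=\frac1{2r}\sum_{q\in\mathcal S}\pi(q)\,z(q)z(q)'.
$$

Let $\bar s_N$ and $\bar V_N$ be the averages of $s$ and $V$ over $n\le N$ and $i\le I$. We use three lemmas, which are proved in Section A.2.

**Lemma 1.** *Let $X$ be a random variable with $E[X]=0$ and $|X|<k$, where $k\ge2$ is a constant. Then $\ln E[e^X]\ge E[X^2]/(2k)$.*

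**Lemma 2.** *Under Assumptions 1–5, for each $(n,i)$, $E[s]=0$ and $E[V]$ is positive definite.*

**Lemma 3.** *If $A^*$ has rank $K$, there is a closed ball $B\subseteq\Gamma$ of positive radius, centered at $\psi(\theta^*)$, such that $\psi^{-1}(B)$ is compact.*

*Proof of Theorem 1.* Let $\theta\in\Theta$ and $h=\psi(\theta)-\psi(\theta^*)$. By (5), the difference $U(q,\rho;\theta)-U(q,\rho;\theta^*)$ equals $h'z(q)$ plus a term that does not depend on $q$. Hence

$$
\ln\frac{f(c\mid\mathcal S,\rho;\theta)}{f(c\mid\mathcal S,\rho;\theta^*)}
= h's-\ln\sum_{q\in\mathcal S}\pi(q)e^{h'z(q)}
\le h's-\frac{h'Vh}{1+\|h\|}.
$$

The inequality is Lemma 1 with $k=r(1+\|h\|)$ and $X=h'z(q)$, where $q$ is drawn from $\pi$ and the data are held fixed. The lemma applies because $X$ has mean zero, $k\ge 2$, and $|X|\le r\|h\|<k$. Averaging over $n$ and $i$ gives (1).

For each $n$, the averages of $s$ and $V$ over $i$ are fixed functions of $\mathcal O_n$, so they are i.i.d. across $n$. By Lemma 2 and the strong law of large numbers, with probability one $\bar s_N\to0$ and $\bar V_N$ converges to a positive definite matrix. We work on this event. The smallest eigenvalue $\lambda_N$ of $\bar V_N$ has a positive limit, so $\lambda_N>\|\bar s_N\|$ for large $N$.

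Let $\Theta_N=\{\theta\in\Theta:\mathcal L_N(\theta)\ge\mathcal L_N(\theta^*)\}$. For $\theta\in\Theta_N$, inequality (1) gives $\lambda_N\|h\|^2\le\|\bar s_N\|\,\|h\|\,(1+\|h\|)$. Therefore, for large $N$,

$$
\sup_{\theta\in\Theta_N}\|\psi(\theta)-\psi(\theta^*)\|\;\le\;\frac{\|\bar s_N\|}{\lambda_N-\|\bar s_N\|}\;\longrightarrow\;0. \tag{6}
$$

In particular, $\Theta_N$ eventually lies in the compact set $\psi^{-1}(B)$ of Lemma 3. The continuous function $\mathcal L_N$ attains a maximum on that set. This maximum is global, because the set contains $\theta^*$ and $\mathcal L_N<\mathcal L_N(\theta^*)$ outside it. Finally, every maximizer belongs to $\Theta_N$, so (6) gives $\psi(\hat\theta_N)\to\psi(\theta^*)$. ∎

### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The variable $Y=1+X/k$ is positive and has mean one, so it can serve as a probability weight. Jensen's inequality under this weight, followed by $\ln Y\le X/k$, gives

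$$
\ln E[e^X]=\ln E\Big[Y\,\frac{e^X}{Y}\Big]\ge E[Y(X-\ln Y)]\ge\Big(1-\frac1k\Big)E[YX].
$$

Now use $E[YX]=E[X^2]/k$ and $1-1/k\ge1/2$. ∎

*Proof of Lemma 2.* Let $\kappa$ and $\mathcal Q$ be those of the signal function $S_{n,i}$. By Definition 1 and Assumptions 1 and 4,

$$
P(c=q,\ \mathcal S=Q\mid\rho)=f(q\mid\rho;\theta^*)\,\kappa(Q)\,\mathbf 1\{q\in Q\}.
$$

Summing over $q$ shows that $P(\mathcal S=Q\mid\rho)>0$ for every $Q\in\mathcal Q$. Dividing by this sum shows that $\pi$ is the distribution of $c$ given $(\mathcal S,\rho)$.

The entries of $w(c,\rho)$ are polynomials of degree at most two in $c$ and $\rho'c$, both of which are square integrable by Assumption 5. So $w(c,\rho)$ is integrable, and $s=w(c,\rho)-E[w(c,\rho)\mid\mathcal S,\rho]$ has mean zero.

The matrix $V$ is positive semidefinite with trace at most $1/2$, so $E[V]$ exists. Suppose that $h'E[V]h=0$ for some $h=[H,h_0,h_1,h_2,h_3]\in\Gamma$. We must show that $h=0$. Let

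$$
g(q,p)=h'w(q,p)=-q'Hq+h_0'q-h_1p'q-h_2(p'q)^2-2(h_3'q)(p'q).
$$

Since $h'Vh=0$ almost surely and $\pi>0$, the function $g(\cdot,\rho)$ is almost surely constant on $\mathcal S$. Fix $Q\in\mathcal Q$. The prices $p$ at which $g(\cdot,p)$ is not constant on $Q$ form an open set. Because $P(\mathcal S=Q\mid\rho)>0$, the vector $\rho$ falls in this set with probability zero. By Assumption 2, the set does not meet $\mathcal P$.

Thus for every $p\in\mathcal P$ the grounded quadratic function $g(\cdot,p)$ is constant on each $Q\in\mathcal Q$, and so it is zero by Assumption 3. The polynomial $g$ therefore vanishes on $\mathbb N_0^L\times\mathcal P$. This set contains a product of infinite subsets of $\mathbb R$, so $g$ is the zero polynomial. Its five terms are homogeneous in $q$ and in $p$, with the distinct pairs of degrees $(2,0)$, $(1,0)$, $(1,1)$, $(2,2)$ and $(2,1)$. Each term must therefore vanish. As $H$ is symmetric, $h=0$. ∎

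*Proof of Lemma 3.* Let $T$ index $K$ linearly independent columns of $A^*$. A subscript $T$ denotes the corresponding subvector or principal submatrix. Choose $B$ so small that every $\gamma=[G,\gamma_0,\gamma_1,\gamma_2,\gamma_3]\in B$ has $\gamma_1>0$ and $G_T$ invertible. The only strict inequality defining $\Theta$ is $d_1>0$, and it is implied by $\psi(\theta)\in B$. Hence $\psi^{-1}(B)$ is a closed subset of Euclidean space.

Suppose that $\psi(\theta)=\gamma\in B$, and let $M$ be the square matrix formed by the columns of $A$ indexed by $T$. Then $M'M=G_T$, so $M$ is invertible and $MG_T^{-1}M'$ is the identity matrix. Since $M'b=\gamma_{0,T}$ and $M'(d_3e_1)=\gamma_{3,T}$,

$$
\|b\|^2=\gamma_{0,T}'G_T^{-1}\gamma_{0,T},\qquad d_3^2=\gamma_{3,T}'G_T^{-1}\gamma_{3,T}.
$$

Also $\|A\|^2=\operatorname{tr}G$, $d_1=\gamma_1$ and $d_2=\gamma_2$. All five right-hand sides are continuous in $\gamma$ on the compact ball $B$, so $\psi^{-1}(B)$ is bounded. ∎

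### A.3 Proof of Proposition 1

Assumption 5 was used only to show that $s$ is integrable with mean zero. We now derive this, and a finite variance, from Assumptions 1–4.

Let $W=w(c,\rho)\,\mathbf 1\{|\mathcal S|>1\}$. Since the signal function is small, $W=0$ almost surely on the event $\|c\|_1>J$. The empty bundle has utility zero, so $f(q\mid p;\theta^*)\le\exp U(q,p;\theta^*)$. By (4),

$$
E\big[\|W\|^2\mid\rho\big]\le e^{\|b^*\|^2/4}\sum_{\|q\|_1\le J}e^{-d_1^*\rho'q}\,\|w(q,\rho)\|^2.
$$

For fixed $q$, the quantity $\|w(q,\rho)\|^2$ is a polynomial in the non-negative number $\rho'q$. As $d_1^*>0$, each of the finitely many summands is bounded in $\rho$, and so $E\|W\|^2<\infty$. Because $s=0$ when $|\mathcal S|=1$, we have $s=W-E[W\mid\mathcal S,\rho]$. Thus $s$ has mean zero and finite variance, and the proof of Theorem 1 applies unchanged.

For the rate we use the law of the iterated logarithm of Hartman and Wintner (1941). It implies that the average of $N$ i.i.d. real random variables with mean zero and finite variance is almost surely $O(\sqrt{\ln\ln N/N})$. Apply this to each coordinate of $\bar s_N$ and substitute into (6). ∎
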